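\documentclass[12pt,a4paper]{article}
\usepackage[top=25mm,bottom=25mm,left=18mm,right=18mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lMF}{\lambda_{\mathrm{MF}}}
\newcommand{\lup}{\overline{\lambda}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{The real log canonical threshold of non-negative matrix factorization when the non-negative rank exceeds the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian generalization error and free energy of non-negative matrix factorization (NMF) are controlled by a real log canonical threshold $\lambda$.
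Let the true $M\times N$ matrix, $M\ge N$, have rank $r$ and non-negative rank $H_0$, and let $H$ be the inner dimension of the model.
For strictly positive true factors, Hayashi, Maeda and Esaki proved $2\lambda\le(H-H_0)N+H_0(M+N-H_0)$, with equality when $H=H_0=r$.
We lower the right-hand side by at least $(H-H_0)H_0+(H_0-r)(N-H_0)$, and show that the new bound is attained in an explicit range of dimensions.
We then determine $\lambda$ and its multiplicity for all $H\ge H_0\ge r$, outside a lower-dimensional set of matrices of each rank.
There, $2\lambda$ is the codimension of the set of factorizations and is given by a formula in the ranks of the factors.
Once $H$ passes an explicit threshold, we obtain $\lambda$ in closed form for all positive true factors.
The exceptional set cannot be removed in general: already for $H=H_0=r+1$ and positive true factors, every non-negative rational number occurs as the difference between our bound and $\lambda$.
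\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) writes a data matrix as a sum of a few non-negative matrices of rank one~\cite{Paatero,Lee}.
Because the summands cannot cancel, they can often be read as parts of the data, and this accounts for the wide use of NMF on images, texts and signals.
The factors are rarely unique, and Bayesian NMF~\cite{Cemgil} describes this uncertainty by a posterior distribution.

The same non-uniqueness makes NMF a singular statistical model.
In such a model, the role played in classical asymptotics by half the number of parameters passes to the real log canonical threshold (RLCT)~\cite{WatanabeAG,WatanabeMath}.
Aoyagi and Watanabe~\cite{AW} computed the RLCT of matrix factorization without sign constraints.
It depends on the true matrix only through its rank $r$.

For NMF a second invariant enters, the non-negative rank $H_0\ge r$~\cite{Cohen}.
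Upper bounds for the RLCT in terms of $H_0$ were found in~\cite{HW1,HW2} and recently sharpened by Hayashi, Maeda and Esaki~\cite{HME}.
The difficult case is $H_0>r$, where the sign constraints can exclude the worst singularities of the unconstrained model or leave them on the boundary of the parameter set.
This paper treats that case.
We give a better upper bound and prove that it is attained.
We find the exact RLCT at almost every matrix of each rank, and we show that the RLCTs of the remaining matrices can have any rational fractional part.

Section~\ref{sec_frame} recalls the statistical background, and Section~\ref{sec_main} states the Main Theorem.
The proof occupies Section~\ref{sec_proof}.
Section~\ref{sec_disc} compares the result with earlier bounds and conjectures, and Section~\ref{sec_conc} concludes.

\section{Bayesian inference framework}\label{sec_frame}

Let $X_1,\dots,X_n$ be independent observations with density $q(x)$.
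Let $p(x|w)$ be a model that realizes $q$, and let $\varphi(w)$ be a prior on a compact semianalytic parameter set.
Write $p^*(x)$ for the posterior mean of $p(x|w)$.
The free energy and the generalization error are
\[
F_n=-\log\int\prod_{i=1}^n p(X_i|w)\,\varphi(w)\,dw,\qquad
G_n=\int q(x)\log\frac{q(x)}{p^*(x)}\,dx .
\]
Let $K(w)$ be the Kullback--Leibler divergence from $q$ to $p(\cdot|w)$.
If the largest pole of $\int K(w)^z\varphi(w)\,dw$ is $-\lambda$ and has order $m$, then $\lambda$ is the RLCT and $m$ is its multiplicity.
Under the standard conditions of singular learning theory~\cite{WatanabeAG,WatanabeMath},
\begin{equation}\label{eq_asymp}
F_n=nS_n+\lambda\log n-(m-1)\log\log n+O_p(1),\qquad
\mathbb{E}[G_n]=\frac{\lambda}{n}+o\Big(\frac1n\Big),
\end{equation}
where $S_n$ is the empirical entropy.
The pair $(\lambda,m)$ is also the input of the singular Bayesian information criterion~\cite{Drton}.
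It does not change if $K$ is replaced by an equivalent function, that is, one lying between two positive constant multiples of $K$.
We denote equivalence by $\asymp$.

\section{Main Theorem}\label{sec_main}

Inequalities between matrices are entrywise, and $\|\cdot\|$ is the Frobenius norm.
Let $W_0\ne O$ be a non-negative $M\times N$ matrix.
After transposing if necessary, we assume $M\ge N$.

A \emph{factorization} of $W_0$ is a pair $U,V\ge0$ with $UV=W_0$.
Its \emph{components} are the products $u_kv_k^\top$ of the $k$th column of $U$ and the $k$th row of $V$.
Its \emph{type} is $(\rank U,\rank V)$, and it is \emph{positive} if $U,V>0$.
Let $r=\rank W_0$, and let $H_0$ be the non-negative rank, that is, the least inner dimension of a factorization.
Fix a model inner dimension $H\ge H_0$ and put
\[
d=H_0-r,\qquad h=H-H_0 .
\]
Let $\mathcal Z$ be the set of factorizations of inner dimension $H$.
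By Sylvester's inequality, their types $(a,b)$ satisfy $a,b\ge r$ and $a+b\le H+r$.

The parameter set $\Theta$ consists of the pairs $(U,V)\in\R^{M\times H}\times\R^{H\times N}$ with entries in $[0,\beta]$, where $\beta^2$ exceeds every entry of $W_0$.
The prior $\varphi$ is smooth and positive on $\Theta$.

\begin{defi}[RLCT of NMF~\cite{HW1,HME}]
Put $\Phi(U,V)=\|UV-W_0\|^2$.
The RLCT $\lambda$ of NMF and its multiplicity $m$ are defined by requiring that the largest pole of $\int_\Theta\Phi^z\varphi\,dU\,dV$ be $-\lambda$ and have order $m$.
\end{defi}

The hypothesis on the true matrix used in~\cite{HW1,HW2,HME} is the following.
\begin{itemize}
\item[(P)] $W_0$ has a positive factorization of inner dimension $H_0$.
\end{itemize}
With $x_+=\max\{x,0\}$ and $j$ ranging over the integers, define
\begin{equation}\label{eq_Lambda}
\psi(j)=(M-H-r+j)_+\,(N-j)_+,\qquad
\Lambda(a,b)=\frac12\Big\{MN-\max_{b\le j\le H+r-a}\psi(j)\Big\}.
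\end{equation}
The function $\Lambda$ is non-decreasing in both variables.
Its least value $\lMF=\Lambda(r,r)$ is the RLCT of unconstrained matrix factorization~\cite{AW}.
Our upper bound is
\begin{equation}\label{eq_lup}
\lup=\Lambda(r,H_0)=
\begin{cases}
\frac12\{MH_0+(r+h)(N-H_0)\} & \text{if } h\le M-N+d,\\[2pt]
\lMF & \text{if } h\ge M-N+d-1 .
\end{cases}
\end{equation}
Finally, let $\mathcal M_r$ be the manifold of real $M\times N$ matrices of rank $r$.

\begin{thm}[Main Theorem]\label{thm_main}
\leavevmode
\begin{enumerate}
\item[\rm(i)] If {\rm(P)} holds, then
\[
\lMF\le\lambda\le\lup .
\]
If $r\ge d(h+4)$ and $M\ge H_0+d(h+1)$, then $\lambda=\lup$ on a non-empty open subset of $\mathcal M_r$ whose members have non-negative rank $H_0$ and satisfy {\rm(P)}.
If also $N\ge H_0+d(h+1)$, then $\lambda=\lMF$ on such a set as well.

\item[\rm(ii)] There is a closed semialgebraic subset $\mathcal E_r$ of $\mathcal M_r$, of smaller dimension and independent of $H$ and $H_0$, with the following property.
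For every non-negative $W_0\in\mathcal M_r\setminus\mathcal E_r$ and every $H\ge H_0$,
\begin{equation}\label{eq_exact}
\lambda=\min_{(U,V)\in\mathcal Z}\Lambda(\rank U,\rank V)=\frac12\{H(M+N)-\dim\mathcal Z\}.
\end{equation}
Moreover $m=2$ if some point of $\mathcal Z$ has a type $(a,b)$ satisfying
\begin{equation}\label{eq_mult}
M+N-H-r\text{ is positive and odd},\quad 2a<H+r+M-N,\quad 2b<H+r-M+N,
\end{equation}
and $m=1$ otherwise.

\item[\rm(iii)] Every $W_0$ satisfying {\rm(P)} has $\lambda=\lMF$ as soon as
\[
H\ge\min\{H_0+M-N+d-1,\ H_*\},\qquad
H_*=\binom{H_0}{\min\{d+1,\lfloor H_0/2\rfloor\}} .
\]

\item[\rm(iv)] For every rational $\gamma\ge0$ there are $M\ge N$ and an $M\times N$ matrix $W_0$ satisfying {\rm(P)}, with $H_0=r+1$, such that $\lambda=\lup-\gamma$ for $H=H_0$.
\end{enumerate}
\end{thm}

The proof of $\lambda\le\lup$ uses only one positive point of $\mathcal Z$.
This bound therefore also holds for gamma priors with any hyperparameters, and for any $\beta$ that exceeds the entries of the factors in (P).

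\begin{cor}[Generalization error and free energy]\label{cor_bayes}
Suppose that $K\asymp\Phi$ and that the conditions for \eqref{eq_asymp} are met.
Under {\rm(P)},
\[
\mathbb E[G_n]\le\frac{\lup}{n}+o\Big(\frac1n\Big),\qquad
F_n\le nS_n+\lup\log n+O_p(1).
\]
If $W_0\notin\mathcal E_r$, then \eqref{eq_asymp} holds with the values of $\lambda$ and $m$ in Theorem~{\rm\ref{thm_main}(ii)}.
\end{cor}

The closest earlier result is the main theorem of~\cite{HME}, which states under (P) that
\begin{equation}\label{eq_prev}
\lambda\le\lup_{\mathrm{prev}}=\tfrac12\{hN+H_0(M+N-H_0)\},
\end{equation}
with equality when $H=H_0=r$.
Its proof rests on a local normal form at $H=H_0$, which also yields a bound depending on the type of the true factorization.
For the unconstrained model, Treisman~\cite{Treisman} gave the normal form and the local RLCT for all $H$, and identified twice the latter with a codimension.
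The corresponding global identity for deep linear networks is due to Pepin Lehalleur and Rim\'anyi~\cite{PLR}.
Lemma~\ref{lem_local} below is this known local computation.
A reduction to the unconstrained model was also used for latent Dirichlet allocation in~\cite{HayashiLDA}.

When $H_0=r$, the equality $\lambda=\lMF$ follows from the local computation by splitting one component.
The substance of the Main Theorem is the case $H_0>r$, where one has to know which types are compatible with the sign constraints and what the boundary contributes.
Factorizations with a factor of prescribed rank were studied by Gillis and Glineur~\cite{GG}, and positive factorizations by Hrube\v s~\cite{Hrubes}.
The passage from non-negative to positive factors in Lemma~\ref{lem_generic} has an analogue for completely positive matrices~\cite{BDS}.

Part (iv) is in the spirit of Shitov's universality theorem~\cite{Shitov}.
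That theorem concerns the set of exact factorizations, whereas we must control the volume of approximate ones and preserve (P).
Our construction borrows the hexagonal example of a unique factorization from Laurberg et al.~\cite{Laurberg}.
It also uses two ideas found in Krone and Kubjas~\cite{KK}: infinitesimal rigidity, and the removal of distant factorizations by adding rows and columns.

\section{Proof of the Main Theorem}\label{sec_proof}

We use the standard description of the RLCT by volumes~\cite{WatanabeAG,Lin}:
\[
\vol\{(U,V)\in\Theta:\|UV-W_0\|\le\eps\}\asymp\eps^{2\lambda}(\log(1/\eps))^{m-1}\qquad(\eps\to0).
\]
The same relation, in a small neighborhood of a point of $\mathcal Z$ within the non-negative orthant, defines the local RLCT and multiplicity there.
These are unchanged by permutations of the components and by rescalings $(u_k,v_k)\mapsto(tu_k,t^{-1}v_k)$ with $t>0$.
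Since $u_kv_k^\top\le W_0$, every factorization can be rescaled so that its entries are at most $(\max_{i,j}(W_0)_{ij})^{1/2}<\beta$.
We call this \emph{balancing}.
It follows that $\lambda$ is the least local RLCT on $\mathcal Z$, and that $m$ is the largest local multiplicity at a point attaining it.
In particular, neither depends on $\beta$.

We need the following case of the theorem of Aoyagi and Watanabe, with its branches written as one minimum.

\begin{thm}[Aoyagi and Watanabe~\cite{AW}]\label{thm_AW}
Let $I,J,K\ge1$, $X\in\R^{I\times K}$ and $Y\in\R^{K\times J}$.
The RLCT of $\|XY\|^2$ at the origin is
\[
\frac12\min_{0\le i\le K}\{IJ-(I-i)_+(J-K+i)_+\}.
\]
The multiplicity is $2$ if $|I-J|<K<I+J$ and $I+J+K$ is odd, and $1$ otherwise.
\end{thm}

Five lemmas serve parts (i)--(iii).

\begin{lem}[cf.~\cite{HME,Treisman}]\label{lem_local}
Let $U,V$ be real matrices of inner dimension $H$ and ranks $a,b$, with $UV=W_0$.
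Without sign constraints, $\Phi$ has local RLCT $\Lambda(a,b)$ at $(U,V)$, and its zero set has local codimension $2\Lambda(a,b)$.
The local multiplicity is $2$ if \eqref{eq_mult} holds and $1$ otherwise.
\end{lem}

\begin{lem}\label{lem_sandwich}
The local RLCT at a point of $\mathcal Z$ of type $(a,b)$ is at least $\Lambda(a,b)$.
If $W_0$ has a positive factorization of type $(a,b)$ and inner dimension at most $H$, then $\mathcal Z$ contains a positive point of that type, and $\lambda\le\Lambda(a,b)$.
\end{lem}

Let $\mathcal S(H,a,b)$ be the set of matrices in $\mathcal M_r$ that have a factorization of inner dimension $H$ with $\rank U\le a$ and $\rank V\le b$.
Define $\mathcal E_r$ to be the union of the boundaries in $\mathcal M_r$ of all these sets.

\begin{lem}\label{lem_generic}
The sets $\mathcal S(H,a,b)$ and $\mathcal E_r$ are semialgebraic and closed in $\mathcal M_r$, and $\dim\mathcal E_r<\dim\mathcal M_r$.
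Every matrix in $\mathcal S(H,a,b)\setminus\mathcal E_r$ has a positive factorization of inner dimension $H$ with $\rank U\le a$ and $\rank V\le b$.
\end{lem}

\begin{lem}\label{lem_reduce}
Let $(U_0,V_0)$ be a positive factorization of inner dimension $H_0$, and let $r\le j\le\rank V_0$.
Then $W_0$ has a positive factorization of inner dimension at most $H_*$ with $\rank V=j$.
The same holds with the two factors exchanged.
\end{lem}

\begin{lem}\label{lem_types}
Let $s,t\ge0$ be integers with $s+t=d$.
Suppose that $r\ge d(h+4)$, $M\ge H_0+t(h+1)$ and $N\ge H_0+s(h+1)$.
Then, on some non-empty open subset of $\mathcal M_r$, the non-negative rank is $H_0$, {\rm(P)} holds, and $\lambda=\Lambda(r+s,r+t)$.
\end{lem}

Part (iv) needs some terminology.

\begin{defi}
A \emph{pair of order $g$} consists of non-negative matrices $Q$ and $P$ of rank $g$, where $Q$ has $g$ columns and $P$ has $g$ rows.
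An invertible matrix $G$ is \emph{admissible} if $GP\ge0$ and $QG^{-1}\ge0$.
For $0<\rho<1/2$, the pair is \emph{$\rho$-localized} if every admissible matrix can be turned, by permuting and positively scaling its rows, into a matrix $G$ with unit diagonal and $\|G-I\|<\rho$.
Put
\[
\mathcal G(\eps)=\{G:\ G_{ii}=1\text{ for all }i,\ \ \|G-I\|\le1/2,\ \ GP\ge-\eps,\ \ QG^{-1}\ge-\eps\}.
\]
The pair has \emph{exponent $\kappa$} if the $(g^2-g)$-dimensional volume of $\mathcal G(\eps)$ is $\eps^{\kappa+o(1)}$ as $\eps\to0$.
\end{defi}

The compact sets $\mathcal G(\eps)$ decrease to $\mathcal G(0)$.
In a matrix of $\mathcal G(0)$, the largest entry of each row is the diagonal one, so the normalization above cannot change it.
For a $\rho$-localized pair we thus have $\|G-I\|<\rho$ on $\mathcal G(0)$, and hence on $\mathcal G(\eps)$ for small $\eps$.

\begin{lem}\label{lem_rational}
For every rational $\kappa_0$ there are $g$ and $\kappa\in\kappa_0+\Z$ such that, for every $\rho$, some $\rho$-localized pair of order $g$ has exponent $\kappa$.
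\end{lem}

Let $T$ be the $3\times6$ matrix whose columns are the permutations of $\frac1{22}(15,7,0)^\top$.
Given a pair $(Q,P)$ of order $g$ and $\eta\ge0$, define a pair $(Q_1,P_1)$ of order $g+3$ by
\begin{equation}\label{eq_attach}
\text{columns of }P_1:\ (p,0),\ (\eta p,p');\qquad
\text{rows of }Q_1:\ (p^\top,0),\ (\eta p^\top,q').
\end{equation}
Here $p$, $p'$ and $q'$ run independently over the columns of $T$, the columns of $P$ and the rows of $Q$.
Write $\mathcal G_1(\eps)$ for the sets associated with $(Q_1,P_1)$.

\begin{lem}\label{lem_attach}
Let $(Q,P)$ be $\rho$-localized with exponent $\kappa$, and let $\eta>0$ be small.
Then $(Q_1,P_1)$ is $\rho$-localized with exponent $\kappa+6g+6$.
Moreover, for $G\in\mathcal G_1(\eps)$, every row of $Q_1G^{-1}$ has an entry that is $O(\eps)$.
\end{lem}

\begin{lem}\label{lem_cap}
For every rational $\kappa_0$ there is a positive $\kappa_2\in\kappa_0+\Z$ with the following property.
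For every integer $\Delta\ge\kappa_2$ there is a matrix $W_0$ satisfying {\rm(P)}, with $M-N=\Delta$ and $H_0=r+1$, such that $2\lambda=2\lup-\Delta+\kappa_2$ for $H=H_0$.
\end{lem}

Lemmas~\ref{lem_local} and~\ref{lem_sandwich} are used throughout.
The others enter as follows.
\[
\begin{array}{c}
\text{Lemma~\ref{lem_generic}}\to\text{Lemma~\ref{lem_types}}\to\text{(i)},\qquad
\text{Lemma~\ref{lem_generic}}\to\text{(ii)},\qquad
\text{Lemma~\ref{lem_reduce}}\to\text{(iii)},\\[4pt]
\text{Lemma~\ref{lem_rational}}\to\text{Lemma~\ref{lem_attach}}\to\text{Lemma~\ref{lem_cap}}\to\text{(iv)}.
\end{array}
\]
Below, $\one$ is an all-ones vector and $e_i$ is a standard basis vector.

\begin{proof}[\bf Proof of Lemma~\ref{lem_local}]
Change bases in $\R^M$ and $\R^N$ so that $W_0=\diag(I_r,O)$.
Split $U$ into its first $r$ rows $U_1$ and the rest $U_2$, and split $V$ by columns into $V_1$ and $V_2$.
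Near the given point, $I_H-V_1(U_1V_1)^{-1}U_1$ is a projection of rank $H-r$.
Factor it analytically as $\Pi_1\Pi_2$ with inner dimension $H-r$, and put $X=U_2\Pi_1$ and $Y=\Pi_2V_2$.
Then
\[
U_2V_2=XY+U_2V_1(U_1V_1)^{-1}U_1V_2 .
\]
The map $(U_1,V_1)\mapsto U_1V_1$ is a submersion, and $[V_1\ \Pi_1]$ and $[U_1^\top\ \Pi_2^\top]$ are invertible.
Hence $z=(U_1V_1-I_r,\,U_1V_2,\,U_2V_1)$, $X$ and $Y$ form part of an analytic coordinate system, and $\Phi\asymp\|z\|^2+\|XY\|^2$.
At the given point $XY=O$, $\rank X=a-r$ and $\rank Y=b-r$.

Gaussian elimination gives $X=S\diag(I_{a-r},X')S'$, where $S,S'$ are invertible and analytic in $X$, and the Schur complement $X'$ vanishes at the point.
Replace $Y$ by $S'Y$.
Its first $a-r$ rows can then be adjoined to $z$, and the product that remains is $X'Y'$, where $Y'$ consists of the other rows.
At the point, $Y'$ has rank $b-r$.
The same step applied to $Y'$ adjoins $(M-a)(b-r)$ more coordinates.
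We reach $\Phi\asymp\|z\|^2+\|X''Y''\|^2$ in coordinates centered at the point.
Here $X''$ is $I\times K$ and $Y''$ is $K\times J$, with
\[
I=M-a,\qquad J=N-b,\qquad K=H+r-a-b,
\]
and $z$ has $r(M+N-r)+(a-r)(N-r)+(M-a)(b-r)=MN-IJ$ entries.

If $IJK=0$, the product is absent and the assertions are immediate.
Otherwise Theorem~\ref{thm_AW}, with $j=b+K-i$, gives the RLCT and the multiplicity.
The cone $\{X''Y''=O\}$ is the union of the manifolds on which $\rank X''=i$, for $0\le i\le\min\{I,K\}$.
Their codimensions are $(I-i)(K-i)+iJ=IJ-(I-i)(J-K+i)$, and the least of these is twice the value in Theorem~\ref{thm_AW}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem_sandwich}]
Sign constraints can only reduce volumes, and they are inactive near a positive point.
Replacing a component $u_1v_1^\top$ by two copies of $u_1(v_1/2)^\top$ raises the inner dimension by one, and preserves positivity and the type.
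Both assertions now follow from Lemma~\ref{lem_local}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem_generic}]
The set $\mathcal S(H,a,b)$ is semialgebraic by the Tarski--Seidenberg theorem.
It is closed because balanced factorizations of a convergent sequence of matrices are bounded, and ranks do not increase in the limit.
By Carath\'eodory's theorem, a sum of components is a non-negative combination of at most $MN$ of them.
Hence $\mathcal S(H,a,b)$ does not depend on $H$ for $H\ge MN$, and only finitely many distinct sets occur.
The boundary of a semialgebraic subset of $\mathcal M_r$ has dimension less than $\dim\mathcal M_r$, so the first assertion follows.

A matrix $W\in\mathcal S(H,a,b)\setminus\mathcal E_r$ is interior to $\mathcal S(H,a,b)$.
Put $A_t=I_M+t\one\one^\top$ and $B_t=I_N+t\one\one^\top$.
For small $t>0$ we have $A_t^{-1}WB_t^{-1}\in\mathcal S(H,a,b)$.
Take a corresponding factorization $(U,V)$ and delete its zero components.
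Then $(A_tU,VB_t)$ is a positive factorization of $W$ with the required ranks.
Splitting components restores the inner dimension $H$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem_reduce}]
Choose a $j$-dimensional space $L$ between the row spaces of $W_0$ and $V_0$.
The space of row vectors $L'=\{y\in\R^{H_0}:yV_0\in L\}$ has codimension $\rank V_0-j\le d$ and contains the rows of $U_0$.
Consider the pointed cone $\mathcal C=\{y\in L':y\ge0\}$, and let the rows of a matrix $R$ be generators of its extreme rays, one for each ray.

If an extreme ray has support $S$, then $L'\cap\R^S$ is one-dimensional.
So these supports have at most $d+1$ elements, and none contains another.
By the LYM inequality for antichains, $R$ has at most $H_*$ rows.

The rows of $U_0$ are positive.
Hence $\mathcal C$ spans $L'$, and they lie in its relative interior.
Each is therefore a combination of all the rows of $R$ with positive coefficients, that is, $U_0=UR$ with $U>0$.
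The matrix $V=RV_0$ is positive and has row space $L$, and $UV=W_0$.
Transposition gives the last assertion.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem_types}]
Let $E$ be the edge--vertex incidence matrix of the complete bipartite graph $K_{p,q}$.
It has size $pq\times(p+q)$ and rank $p+q-1$.
Its row space consists of the vectors with equal sums on the two vertex classes.
Suppose $E=UV$ is a factorization with $\rank V<p+q$.
Then the rows of $V$ lie in this row space.
If $u_k$ is non-zero at an edge, then $v_k$ is supported on the two ends of that edge, and so is proportional to the corresponding row of $E$.
Consequently,
\begin{equation}\label{eq_bip}
\text{a factorization of $E$ with fewer than $pq$ components has $\rank V=p+q$.}
\end{equation}

Take $p=2$ and $q=h+3$.
Then $E$ is $(2h+6)\times(h+5)$ of rank $h+4$.
Its factorizations have at least $h+5$ components, and $\rank V=h+5$ if they have at most $2h+5$.
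Let $W_*$ be block diagonal with $t$ blocks $E$, $s$ blocks $E^\top$ and an identity block of order $r-d(h+4)$.
It has rank $r$ and size $(H_0+t(h+1))\times(H_0+s(h+1))$.
Pad it with zeros to size $M\times N$.

Each non-zero component of a factorization of $W_*$ lies in a single block.
So at least $H_0$ components are needed.
If there are $H$ of them, each block $E$ or $E^\top$ receives at most $2h+5$, which forces $\rank U\ge r+s$ and $\rank V\ge r+t$.
Since the sets $\mathcal S$ are closed, both conclusions hold on a neighborhood of $W_*$ in $\mathcal M_r$.

The identities $E=E\cdot I$ and $E^\top=I\cdot E^\top$ give a factorization $(U_*,V_*)$ of $W_*$ with $H_0$ non-zero components and type $(r+s,r+t)$.
Let $A$ and $B$ range over the positive matrices close to $I_M$ and $I_N$.
The products $AW_*B$ fill a non-empty open subset of the neighborhood, because $(A,B)\mapsto AW_*B$ is a submersion from pairs of invertible matrices to $\mathcal M_r$.
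Each has the positive factorization $(AU_*,V_*B)$.
Lemma~\ref{lem_sandwich} gives $\lambda=\Lambda(r+s,r+t)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem_rational}]
Choose an even $k\ge2$ with $k\kappa_0\in\Z$.
Let $D$ be a large integer, to be fixed in terms of $k$ and $\kappa_0$, and put $\nu=k+D$ and $g=3\nu$.
We build $P$ column by column and $Q$ row by row.

\medskip\noindent\textbf{Step 1: localization.}
For small $\delta>0$, put the columns of
\[
F=\begin{bmatrix}I_\nu&\delta\one\one^\top&\delta\one\one^\top\\O&I_\nu&\delta\one\one^\top\\O&O&I_\nu\end{bmatrix}
\]
into $P$, and its rows into $Q$.
If $G$ is admissible, then $U=FG^{-1}$ and $V=GF$ are non-negative with $UV=F^2$.
For every $i$, some component is positive at position $(i,i)$.
These components are distinct because $F^2$ is triangular.
After permuting and scaling we may assume $U_{ii}>0$ and $V_{ii}=1$.
The inequalities $U_{ii}V_{ij}\le(F^2)_{ij}$ and $U_{ij}V_{jj}\le(F^2)_{ij}$ show that $U$ and $V$ are triangular.
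Hence $U_{ii}=1$ and $I\le V\le F^2$.
Thus $G=VF^{-1}$ has unit diagonal and equals $I+O(\delta)$.
For small $\delta$ the pair is $\rho$-localized, whatever rows and columns are added later.

Now let $G\in\mathcal G(\eps)$.
Where $F_{ij}=0$ we have $0=(UV)_{ij}\ge U_{ii}V_{ij}-O(\eps)$, so $V_{ij}=O(\eps)$.
The matrices vanishing at these positions form an algebra containing $F^{-1}$, so $G_{ij}=O(\eps)$ there too.
Changing entries by $O(\eps)$ changes the tolerance $\eps$ only by a constant factor.
These entries therefore contribute an integer to the exponent, and it remains to consider
\[
G=\begin{bmatrix}I&A&C\\O&I&B\\O&O&I\end{bmatrix},\qquad
G^{-1}=\begin{bmatrix}I&-A&AB-C\\O&I&-B\\O&O&I\end{bmatrix}.
\]

\medskip\noindent\textbf{Step 2: a system of inequalities.}
Let $\chi\in\{0,1\}^\nu$.
Each of the following vectors imposes the stated condition, and imposes nothing else when $A,B,C$ are small.
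\[
\begin{array}{ll|ll}
\text{column of }P&\text{condition}&\text{row of }Q&\text{condition}\\\hline
(\one-e_i,\chi,0)&(A\chi)_i\ge0&(\chi,\one-e_j,\one)&(\chi^\top A)_j\le0\\
(\one,\one-e_i,\chi)&(B\chi)_i\ge0&(0,\chi,\one-e_j)&(\chi^\top B)_j\le0
\end{array}
\]
So we may require any partial row sum of $A$ or $B$ to be non-negative, and any partial column sum to be non-positive.
In particular we may force an entry to vanish, which adds $1$ to the exponent.
We force all entries of $A$ and $B$ to vanish except
\begin{gather*}
A_{ll}=-x_l,\qquad A_{l,l+1}=z_l\ \ (l<k),\qquad A_{k+i,1}=w_i',\\
B_{ll}=y_l,\qquad B_{l\nu}=-v_l,\qquad B_{k+i,\nu}=w_i,
\end{gather*}
where $1\le l\le k$ and $1\le i\le D$.
By the same means we impose
\begin{equation}\label{eq_sys1}
x_l\ge0,\quad y_l\ge0,\quad z_l\le x_{l+1}\ \ (l<k),\quad 0\le w_i'\le x_1,\quad 0\le w_i\le v_l\le y_l .
\end{equation}
Finally, put $c_l=-C_{ll}$ and $z_k=0$.
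For each $l\le k$, add the column $(\one-e_l,\one-e_l,e_l)$ and the row $(e_l,\one-e_l,\one-e_l)$.
The column imposes $z_l-c_l\ge0$ and $y_l\ge0$.
The row imposes $x_l\ge0$ and $c_l-x_ly_l\ge0$.
The new conditions are thus
\begin{equation}\label{eq_sys2}
x_ly_l\le c_l\le z_l\qquad(1\le l\le k).
\end{equation}

\medskip\noindent\textbf{Step 3: the volume.}
Relax \eqref{eq_sys1} and \eqref{eq_sys2} by $O(\eps)$.
Divide the solution set into $O((\log(1/\eps))^{2k})$ dyadic pieces on which $|x_l|+\eps\asymp\eps^{s_l}$ and $|y_l|+\eps\asymp\eps^{t_l}$, with $s_l,t_l\in[0,1]$.
Put $s_{k+1}=1$.
On a non-empty piece, $s_{l+1}\le s_l+t_l+o(1)$ for all $l\le k$.
There we have
\[
c_l,z_l=O(\eps^{s_{l+1}}),\qquad v_l=O(\eps^{t_l}),\qquad w_i'=O(\eps^{s_1}),\qquad w_i=O(\eps^{\max_l t_l}).
\]
So the piece has volume $O(\eps^{L})$, where
\[
L=1+s_1+3\sum_{l=2}^ks_l+2\sum_{l=1}^kt_l+D\Big(s_1+\max_lt_l\Big).
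\]
On the polytope in $[0,1]^{2k}$ defined by $s_{l+1}\le s_l+t_l$, we have $s_1+k\max_lt_l\ge1$.
Hence $s_1+\max_lt_l\ge1/k$, with equality only at the point $s_l=(l-1)/k$, $t_l=1/k$.
The function $L$ is piecewise linear, and its minimum is attained in a finite set of vertices that does not depend on $D$.
For large $D$ it is therefore attained at this point, where
\[
L=L_0:=\frac{3(k+1)}2+\frac Dk .
\]
The total volume is thus at most $\eps^{L_0+o(1)}$.

For the reverse inequality, fix $\alpha>0$ small compared with $\delta$.
Put $\tau=\eps^{1/k}$ and $\xi_l=\alpha(8\tau)^{l-1}$, and consider the box
\begin{gather*}
x_l\in[\xi_l/2,\xi_l],\quad c_l\in[\xi_{l+1}/8,\xi_{l+1}/4],\quad z_l\in[\xi_{l+1}/4,\xi_{l+1}/2]\ \ (l<k),\\
y_l\in[\tau/2,\tau],\quad v_l\in[\tau/4,\tau/2],\quad w_i\in[0,\tau/4],\quad w_i'\in[0,\alpha/2],
\end{gather*}
with the other entries of $C$ in $[0,\alpha]$.
On this box all the conditions hold, including those from $F$, except that $c_k\le0$ is violated by $O(\eps)$.
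Its volume is of order $\eps^{L_0}$.

The exponent of the pair is therefore $L_0$ plus an integer, and it does not depend on $\delta$.
Since $k$ is even, $D$ can be chosen with $L_0\in\kappa_0+\Z$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem_attach}]
\textbf{Step 1: the pair $(T^\top,T)$.}
We work in the plane $x_1+x_2+x_3=1$, with center $o=\one/3$.
The standard triangle has inradius $R_0=1/\sqrt6$.
The convex hull of the columns of $T$ is the hexagon $\mathcal P=\{x:0\le x_i\le15/22\}$.
Since $2/3<15/22$, it contains the incircle of the triangle, and its boundary touches that circle only at the three edge midpoints.
The polygon $\mathcal Q=\{x:T^\top x\ge0\}$ is given by
\begin{equation}\label{eq_polar}
(y-o)\cdot(o-x)\le1/3\qquad\text{for all }y\in\mathcal P .
\end{equation}
It therefore lies in the disc of radius $1/(3R_0)=2R_0$ about $o$, and meets the boundary of that disc only at $e_1,e_2,e_3$.

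If $G$ is admissible for $(T^\top,T)$, the columns of $G^{-1}$, positively scaled into the plane, span a triangle between $\mathcal P$ and $\mathcal Q$.
A triangle containing a disc of radius $R_0$ has area at least $3\sqrt3R_0^2$.
A triangle inside a disc of radius $2R_0$ has at most this area, with equality only if it is inscribed.
So the vertices are $e_1,e_2,e_3$, and $G=I$ up to permutation and scaling.

\medskip\noindent\textbf{Step 2: localization.}
For $\eta=0$ the product $Q_1P_1$ is block diagonal, and each component of a factorization lies in one block.
Every admissible matrix then normalizes to $\diag(I_3,G')$ with $G'\in\mathcal G(0)$.
Now take admissible matrices $G$ along a sequence $\eta\to0$.
After balancing $(Q_1G^{-1},GP_1)$, both $G$ and $G^{-1}$ are bounded, because $P_1$ and $Q_1$ have rank $g+3$ at $\eta=0$.
Every limit is admissible for $\eta=0$.
Hence, for small $\eta$, all admissible matrices normalize to matrices as close as we like to the compact set $\{\diag(I_3,G'):G'\in\mathcal G(0)\}$.
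In particular the pair is $\rho$-localized.

\medskip\noindent\textbf{Step 3: rigidity.}
For $G\in\mathcal G_1(\eps)$ write
\[
G=\begin{bmatrix}I_3+X&Y\\Z&G'\end{bmatrix},\qquad
G^{-1}=\begin{bmatrix}I_3+\tilde X&\tilde Y\\\tilde Z&\tilde G\end{bmatrix},
\]
and put $\omega=\|X\|+\|Y\|+\|Z\|$ and $\sigma=\eps+\omega^2$.
By Step 2, $\omega$ is as small as we like if first $\eta$ and then $\eps$ are small.
The constants below do not depend on $\eta\in(0,1]$.
From $G^{-1}G=I$ we get
\[
\tilde X=-X+O(\omega^2),\qquad \tilde YG'=-Y+O(\omega^2),\qquad \tilde Z=-\tilde GZ+O(\omega^2).
\]

Let $p$ be a column of $T$ with $p_i=0$.
The column $(p,0)$ gives $(Xp)_i\ge-\eps$, and the row $(p^\top,0)$ gives $-(p^\top X)_i\ge-O(\sigma)$.
The twelve left-hand sides obtained in this way sum to zero, so each is $O(\sigma)$.
Since $X$ has zero diagonal and $(15,7)$, $(7,15)$ are independent, $X=O(\sigma)$.

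Let $p'$ be a column of $P$.
The columns $(\eta p,p')$, with the zero of $p$ in each position, give $Yp'\ge-O(\sigma)$ and $G'p'\ge-O(\eps+\omega)$.
Summing over the rows $(p^\top,0)$ gives $\one^\top\tilde Y\ge-O(\eps)$.
As $\tilde Y=O(\omega)$, we obtain
\[
\one^\top Yp'=-(\one^\top\tilde Y)(G'p')+O(\omega^2)\le O(\sigma).
\]
Thus $Yp'=O(\sigma)$ for all $p'$, and $Y=O(\sigma)$.

Likewise, for a row $q'$ of $Q$, we have $q'\tilde Z\ge-O(\sigma)$, $q'\tilde G\ge-O(\eps+\omega)$ and $Z\one\ge-O(\eps)$.
Hence $q'\tilde Z\one=-(q'\tilde G)(Z\one)+O(\omega^2)\le O(\sigma)$.
So $\tilde Z=O(\sigma)$, and therefore $Z=O(\sigma)$.

We have shown that $\omega=O(\eps+\omega^2)$.
Since $\omega$ is small, $\omega=O(\eps)$, and then $G'\in\mathcal G(O(\eps))$.
Conversely, $\omega\le\eps$ and $G'\in\mathcal G(\eps)$ imply $G\in\mathcal G_1(O(\eps))$.
The blocks $X,Y,Z$ have $6+6g$ free entries, which gives the exponent.
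Finally, the first three entries of a row of $Q_1G^{-1}$ differ by $O(\eps)$ from those of the same row of $Q_1$, and one of the latter is zero.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem_cap}]
Take $g$ from Lemma~\ref{lem_rational} and put $g_1=g+3$, $r=g_1+1$ and $H=g_1+2$.
Choose $\rho$ so small that, for row vectors $f$ of length $g_1$,
\begin{equation}\label{eq_rho}
fG^{-1}\ge1/4\qquad\text{whenever }\|G-I\|<\rho\text{ and }1/3\le f\le2 .
\end{equation}
Lemmas~\ref{lem_rational} and~\ref{lem_attach} give a $\rho$-localized pair $(Q_1,P_1)$ of the form \eqref{eq_attach}, with $\eta>0$ and exponent $\kappa_1\in\kappa_0+\Z$.
Let $M_1$ be the number of rows of $Q_1$.
Put
\[
f_\pm=\one^\top\pm\tfrac12(e_1-e_2)^\top,\qquad \mu(x)=\min\{f_+x,f_-x\}\quad(x\in\R^{g_1}).
\]
For $\theta\ge0$ define matrices $P_2$ and $Q_2$ of rank $r$ by
\[
\text{columns of }P_2:\ (p,-\mu(p)),\ (p,0),\ (\theta p,1);\qquad
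\text{rows of }Q_2:\ (q,0),\ (f_\pm+\theta\one^\top,1),
\]
where $p$ runs over the columns of $P_1$ and $q$ over the rows of $Q_1$.
We call the last two rows \emph{caps}.
We shall take $W_0=Q_2P_2$ with $\theta>0$ small, and repeat caps or columns until $M-N=\Delta$.
Repetitions do not affect the conclusions of Steps 1 and 2, so we omit them there.

\medskip\noindent\textbf{Step 1: a positive factorization of inner dimension $H$.}
The hexagon $\mathcal P$ has circumradius $R_1$ with $R_1^2=169/726$.
By \eqref{eq_polar}, $\mathcal Q$ contains the disc of radius $1/(3R_1)$ about $o$.
Since $169/726<1/(3\sqrt2)$, this radius exceeds $\sqrt2R_1$.
So there is a square that contains $\mathcal P$ in its interior, lies in the interior of $\mathcal Q$, and has a diagonal on the line $x_1=x_2$.
Let $s_1,\dots,s_4$ be its vertices, with $s_1,s_3$ on that diagonal, and regard them as vectors in $\R^3\times\{0\}\subset\R^{g_1}$.

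Every column of $P_1$ is a non-negative combination of $s_1$, $s_3$, one of $s_2,s_4$, and $e_4,\dots,e_{g_1}$, with a positive coefficient on $s_1$.
The function $\mu$ is linear on each side of $x_1=x_2$, and is non-negative on the columns of $P_1$.
Hence every column of $P_2$ is a non-negative combination of the $H$ vectors
\[
(x,-\mu(x))\quad(x=s_1,\dots,s_4,e_4,\dots,e_{g_1}),\qquad(0,1),
\]
with a positive coefficient on the first.
The matrix $Q_2$ maps all these vectors to non-negative vectors, and the first to a positive one.
This is a factorization of $W_0$ with $u_1,v_1>0$.

For each $k\ge2$ in turn, replace $(u_1,v_k)$ by $(u_1-tu_k,v_k+tv_1)$, and then $(u_k,v_1)$ by $(u_k+tu_1,v_1-tv_k)$.
These moves preserve the product.
For small $t>0$ they produce a positive factorization.

\medskip\noindent\textbf{Step 2: the factorizations with $\rank V=r$.}
A factorization of inner dimension $H$ with $\rank V=r$ has $V=\Gamma P_2$ and $U\Gamma=Q_2$ for an $H\times r$ matrix $\Gamma$.
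We claim that for small $\theta$ it has $\rank U=H$ and that, after permuting and rescaling,
\begin{equation}\label{eq_Gamma}
\Gamma=\begin{bmatrix}G&c\\f_+'&1\\f_-'&1\end{bmatrix},\qquad
G_{ii}=1,\quad\|G-I\|<\rho,\quad 1/3<f_\pm'<2 .
\end{equation}
This is an open condition on $(U,\Gamma)$, and balancing makes $(U,\Gamma)$ bounded.
By compactness it suffices to prove the claim for $\theta=0$.

In that case $(f_+,1)$ is a non-negative combination of rows of $\Gamma$, all of which are non-negative on the columns of $P_2$.
It vanishes on the columns $(p,-\mu(p))$ with $p_1<p_2$.
These span its kernel, by \eqref{eq_attach} and the independence of $(7,15,0)$, $(0,15,7)$ and $(0,7,15)$.
So each row of $\Gamma$ used in the combination is a multiple of $(f_+,1)$, and at least one is a positive multiple.
The same holds for $(f_-,1)$.

The rows $(q,0)$ vanish on the column $(0,1)$, so they use only rows of $\Gamma$ with last entry zero.
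They span a space of dimension $g_1$.
Hence the remaining $g_1$ rows of $\Gamma$ form a matrix $[G\ 0]$ with $G$ invertible, and after scaling $U=\diag(Q_1G^{-1},I_2)$.
Thus $U$ has rank $H$, and $G$ is admissible for $(Q_1,P_1)$.
Since that pair is $\rho$-localized, the claim follows.

Fix such a $\theta>0$.
A factorization with $r$ components, padded by a zero column and row, would have $\rank V=r$ and $\rank U<H$.
So $H_0=H=r+1$, and (P) holds by Step 1.

\medskip\noindent\textbf{Step 3: the volume near these factorizations.}
Near a factorization as in Step 2, write $V=\Gamma P_2+E$ with $EP_2^\top=O$.
The normalization in \eqref{eq_Gamma} is a slice for the rescalings.
We may therefore compute volumes, up to constant factors, in the coordinates $(U,G,c,f_\pm',E)$.

Suppose $U,V\ge0$ and $\|UV-W_0\|\le\eps$.
The two terms of $UV-W_0=(U\Gamma-Q_2)P_2+UE$ are orthogonal, and $U$ has full column rank.
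Hence $E=O(\eps)$ and $U\Gamma-Q_2=O(\eps)$.
The columns $(p,0)$ give $GP_1\ge-O(\eps)$.
If $(u,u_+,u_-)$ is the row of $U$ corresponding to $(q,0)$, then
\begin{equation}\label{eq_row}
qG^{-1}=u+u_+f_+'G^{-1}+u_-f_-'G^{-1}+O(\eps),\qquad uc+u_++u_-=O(\eps).
\end{equation}
By \eqref{eq_rho} the first equation gives $Q_1G^{-1}\ge-O(\eps)$, so $G\in\mathcal G_1(O(\eps))$.
By Lemma~\ref{lem_attach}, some entry of $qG^{-1}$ is $O(\eps)$.
At that entry, \eqref{eq_row} and \eqref{eq_rho} give $u_\pm=O(\eps)$.
Then $u=qG^{-1}+O(\eps)$ and $qG^{-1}c=O(\eps)$.
The rows $q$ span, so $c=O(\eps)$.

Given $\Gamma$, each of these $M_1$ rows of $U$ lies in a set of volume $O(\eps^H)$.
Each row of $U$ corresponding to a cap lies in a set of volume $O(\eps^r)$, because $\rank\Gamma=r$.
Counting $E$, $G$, $c$ and $U$ in turn, the volume is at most $\eps^{\chi+o(1)}$, where
\[
\chi=H(N-r)+\kappa_1+g_1+HM_1+r(M-M_1).
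\]
So every point of $\mathcal Z$ with $\rank V=r$ has local RLCT at least $\chi/2$.

Conversely, choose $G\in\mathcal G_1(\eps)$, $\|c\|\le\eps$, $\|E\|\le\eps$ and $0\le f_\pm'-f_\pm\le\theta/4$.
Choose the row of $U$ for $(q,0)$ within $\eps$ of $(qG^{-1},0,0)$.
Choose the row for each cap $(f_++\theta\one^\top,1)$ within $\eps$ of the segment
\[
\Big(\big(f_++\theta\one^\top-(1-s)f_+'-sf_-'\big)G^{-1},\ 1-s,\ s\Big),\qquad0\le s\le\theta/4,
\]
and symmetrically for the other cap.
The vector multiplying $G^{-1}$ has entries in $[\theta/2,5\theta/4]$, so the segment is non-negative by \eqref{eq_rho}.
These choices give $U,V\ge-O(\eps)$ and $UV-W_0=O(\eps)$.
Together with the rescalings near the identity, they fill a bounded set of volume $\eps^{\chi+o(1)}$.
Adding a fixed multiple of $\eps$ to all entries moves this set into the orthant, preserves its volume, and keeps $UV-W_0=O(\eps)$.
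Hence $\lambda\le\chi/2$.

\medskip\noindent\textbf{Step 4: comparison with the other factorizations.}
Since $H=H_0=r+1$, we have $2\lup=MH+r(N-H)$.
Therefore
\[
2\lup-\chi=\Delta-\kappa_2,\qquad\text{where }\kappa_2=\kappa_1+g_1+M_1\in\kappa_0+\Z .
\]
The remaining points of $\mathcal Z$ have type $(r,H)$, and their local RLCTs are at least $\lup$ by Lemma~\ref{lem_sandwich}.
For $\Delta\ge\kappa_2$ we conclude that $2\lambda=\chi$.
\end{proof}

The lemmas combine as follows.

\begin{proof}[\bf Proof of the Main Theorem]
Put $j_*=(H+r-M+N)/2$, so that $j_*\le H$.
The value $\psi(j)$ is a non-increasing function of $|j-j_*|$.
If $h\le M-N+d$, then $j_*\le H_0$, and the maximum of $\psi$ on $[H_0,H]$ is $\psi(H_0)=(M-r-h)(N-H_0)$.
If $h\ge M-N+d-1$, then $[H_0,H]$ contains $\lceil j_*\rceil$, which maximizes $\psi$ over all integers.
This verifies the two expressions in \eqref{eq_lup}.

(i) The lower bound follows from Lemma~\ref{lem_sandwich}.
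Let $(a_0,b_0)$ be the type of a factorization as in (P).
Then $r\le b_0\le H_0$ and $a_0+b_0\le H_0+r$, so Lemma~\ref{lem_sandwich} gives
\[
2\lambda\le2\Lambda(a_0,b_0)\le MN-\max_{b_0\le j\le b_0+h}\psi(j).
\]
The last maximum is a non-increasing function of the distance between $j_*$ and the midpoint of $[b_0,b_0+h]$.
That distance is
\[
\Big|b_0-\frac{H_0+r}2+\frac{M-N}2\Big|,
\]
and since $M\ge N$ it is largest at $b_0=H_0$.
Hence $\lambda\le\Lambda(r,H_0)=\lup$.

Lemma~\ref{lem_types} with $(s,t)=(0,d)$ shows that $\lup$ is attained as stated.
For general $s+t=d$, the interval in the definition of $\Lambda(r+s,r+t)$ is $[r+t,r+t+h]$.
These intervals cover the integers of $[r,H]$, so one choice of $(s,t)$ attains $\lMF$.

(ii) Let $W_0\notin\mathcal E_r$.
By Lemma~\ref{lem_generic}, for each point of $\mathcal Z$ there is a positive point of $\mathcal Z$ whose two ranks are no larger.
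The minimum of $\Lambda$ over $\mathcal Z$ is thus attained at a positive point, and it equals $\lambda$ by Lemma~\ref{lem_sandwich}.
The set $\mathcal Z$ is contained in the real zero set of $\Phi$ and coincides with it near positive points.
Lemma~\ref{lem_local} then gives the second equality in \eqref{eq_exact}.

Condition \eqref{eq_mult} is preserved when $a$ and $b$ decrease.
It implies $b<j_*<H+r-a$, and so $\Lambda(a,b)=\lMF$.
If it holds somewhere on $\mathcal Z$, it therefore holds at a positive point that attains $\lambda$, and this point has multiplicity $2$.
Sign constraints only reduce volumes, so Lemma~\ref{lem_local} shows that $m\le2$ always, and that $m=1$ if \eqref{eq_mult} holds nowhere on $\mathcal Z$.

(iii) If $H\ge H_0+M-N+d-1$, the two bounds in (i) coincide.
Suppose instead that $H\ge H_*$, and let $j$ maximize $\psi$ on $[r,H]$.
By Lemma~\ref{lem_sandwich}, it suffices to find a positive factorization of inner dimension at most $H$ whose type satisfies $b\le j\le H+r-a$.
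If $(a_0,b_0)$ fails this condition, then $j<b_0$ or $H+r-j<a_0$.
Lemma~\ref{lem_reduce} gives a positive factorization with $b=j$ in the first case, and with $a=H+r-j$ in the second.
In both cases Sylvester's inequality supplies the other condition.

(iv) Apply Lemma~\ref{lem_cap} with $\kappa_0=-2\gamma$ and the integer $\Delta=\kappa_2+2\gamma$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor_bayes}]
The functions $K$ and $\Phi$ have the same pair $(\lambda,m)$.
Insert parts (i) and (ii) of the Main Theorem into \eqref{eq_asymp}, and use $m\ge1$.
\end{proof}

\section{Discussion}\label{sec_disc}

\subsection{Tightness of the bounds}

Taking $j=H_0$ in \eqref{eq_Lambda} shows that $2\lup\le MH_0+(r+h)(N-H_0)$ for every $H$.
Comparison with \eqref{eq_prev} gives
\[
\lup_{\mathrm{prev}}-\lup\ \ge\ \frac12\{(H-H_0)H_0+(H_0-r)(N-H_0)\}.
\]
The improvement is strict for every $H>H_0$, and also for $H=H_0$ when $r<H_0<N$.
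In the range stated in part (i), no smaller bound in terms of $M,N,H,H_0,r$ is valid.

For example, let $M=100$, $N=40$, $r=24$, $H_0=26$ and $H=30$.
Then $\lup_{\mathrm{prev}}=1562$ and $\lup=1496$.
By parts (i) and (ii), the RLCT outside $\mathcal E_r$ is $1440$, $1467.5$ or $1496$.
By Lemma~\ref{lem_types}, each of these values occurs on an open subset of $\mathcal M_r$.
So the five dimensions do not determine $\lambda$, even almost everywhere, and some further invariant such as the minimum in \eqref{eq_exact} is needed.

For $d=1$ the thresholds in part (iii) cannot be lowered much.
Take the incidence matrix of $K_{p,q}$ with $p,q\ge2$, so that $M=pq$ and $N=H_0=p+q$, and perturb it as in the proof of Lemma~\ref{lem_types}.
By \eqref{eq_bip} we get $\lambda=MN/2>\lMF$ for all $H_0\le H<pq$.
For these matrices the first threshold equals $pq$ and is exact.
They also show that any threshold independent of $M$ and $N$ is at least $\lfloor H_0^2/4\rfloor$, while $H_*=\binom{H_0}2$.

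\subsection{Ranks of the factors and the boundary}

For tall matrices, formula \eqref{eq_exact} involves a single invariant.
Suppose that $M-N\ge H-r$ and $W_0\notin\mathcal E_r$, and let $b_H$ be the least rank of $V$ on $\mathcal Z$.
Then $j_*\le r$, and
\[
\lambda=\frac12\{MN-(M-H-r+b_H)(N-b_H)\}.
\]
In particular, $\lambda=\lMF$ if and only if $b_H=r$.
This says that $H$ is at least the restricted non-negative rank of $W_0^\top$ in the sense of~\cite{GG}.

The exact expression for $H=H_0$ in~\cite[Lemma~4.4]{HME} is derived at an interior factorization that is taken to minimize the local RLCT.
The proof of part (ii) shows that such a point exists whenever $W_0\notin\mathcal E_r$.
Part (iv) shows that (P) alone does not guarantee one, since positive points have local RLCTs in $\frac12\Z$.
It also shows that twice the RLCT of NMF need not be a codimension, in contrast with linear networks~\cite{PLR,Treisman}.
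Indeed, no formula with bounded denominators can cover all matrices satisfying (P).

\subsection{Relation to the conjecture of Hayashi and Watanabe}

Hayashi and Watanabe~\cite{HW2} conjectured that, under (P), $\lambda=\lMF$ if $H_0=r$ and $\lambda>\lMF$ if $H_0>r$.
The case $H=H_0$ was examined in~\cite{HME}, where the first statement was confirmed and the second was found to admit exceptions.
The first statement holds for all $H$, by part (iii) with $d=0$, for which $H_*=H_0$.
The second fails for every matrix satisfying (P) once $H$ reaches the threshold in part (iii).
Below that threshold it can hold on open sets, as in the example above.
Outside $\mathcal E_r$, part (ii) decides it: $\lambda>\lMF$ exactly when no type $(a,b)$ occurring in $\mathcal Z$ satisfies $b\le j\le H+r-a$ for a maximizer $j$ of $\psi$ on $[r,H]$.

\section{Conclusion}\label{sec_conc}

We determined the RLCT of NMF and its multiplicity for every inner dimension $H\ge H_0$ and almost every non-negative matrix of each rank, whatever its non-negative rank.
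For positive true factors we obtained a smaller upper bound, and the exact value for large $H$.
We also showed that the exceptional matrices realize every rational fractional part.
Two questions remain open: the best upper bound outside the range in part (i), and the set of values taken on $\mathcal E_r$ in fixed dimensions.

\end{document}
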